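# A Square-Root Threshold for Maximum Lifetime Broadcast with Bounded Power Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wireless network with unidirectional antennas, a node pays from its battery for every message it sends. We study how many broadcast rounds such a network can perform. We are given an $n$-node directed graph with edge-weights, battery capacities, and a root. The goal is to find a largest collection of spanning arborescences whose total weighted outdegree at each node is at most its capacity. Let $k^*$ be the optimum. Nutov and Segal stated that $\lfloor k^*/36\rfloor$ arborescences can be found in polynomial time. We show that this is impossible unless P = NP, and determine how large $k^*$ must be for a constant ratio to be achievable.

Suppose that the positive weights leaving each node are within a constant factor of each other. We give a deterministic algorithm that finds $\Omega(k^*)$ arborescences, exceeding no battery, whenever $k^*\ge C\sqrt n$ for a suitable constant $C$. In contrast, for every $\eta>0$ it is NP-hard to find even one arborescence when $k^*\ge n^{1/2-\eta}$ and all weights are 1. For arbitrary weights the threshold exponent is 1. It returns to $1/2$ if batteries may be exceeded by a factor $1+\varepsilon$, for any fixed $0<\varepsilon<1$. Polynomial hardness also holds for nodes in the Euclidean plane with non-uniform batteries.

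**Index terms:** Network lifetime, Ad-hoc networks, Arborescence packing, Degree constraints, Hardness of approximation.

## 1 Introduction

A battery-powered network that always broadcasts along the same tree soon drains the inner nodes of that tree. Changing the tree between rounds spreads the load and can extend the life of the network considerably. The known rounding methods for this task let each node make a few transmissions more than it can afford. This matters little for a node with a large battery, but it cannot be repaired by scaling when a node can afford only one transmission. We ask what can be computed when the battery constraints must hold exactly.

### 1.1 The model

We use the model of Nutov and Segal [15]. In each *round* a root $r$ delivers one message to all other nodes. Sending the message from $v$ to $u$ takes $w(v,u)\ge 0$ units of energy from $v$, whose initial charge is $b(v)$. The assumptions are:

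- Links may be one-way.
- A node pays separately for each receiver (unidirectional antennas).
- Messages are indivisible.
- Reception is free, and interference is avoided by scheduling.
- Different rounds may use different trees (the *Multiple Topology* version).

In the *geometric* case the nodes are points in the plane, all links exist, and $w(v,u)=\|v-u\|^{\phi}$.

### 1.2 Formal definition of the problem

**Definition 1.1** *Let $H$ be a directed multigraph on $V$ with root $r$. We write $\delta_H(v)$ for the set of edges leaving a node $v$, and $d_H(X)$ for the number of edges entering a node set $X$. A* cut *is a non-empty subset of $V\setminus\{r\}$. The graph $H$ is* $k$-outconnected *if $d_H(X)\ge k$ for every cut $X$. An* arborescence *is a spanning tree directed away from $r$.*

**Maximum Lifetime Broadcast**
*Instance:* A directed graph $G=(V,E)$ on $n$ nodes, weights $w(e)\ge0$, capacities $b(v)\ge 0$, and a root $r$.
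*Objective:* Find as many arborescences $T_1,\dots,T_k$ of $G$ as possible, repetitions allowed, subject to
$$\sum_{i=1}^k w(\delta_{T_i}(v))\le b(v)\qquad\text{for all } v\in V. \tag{1}$$

We denote the optimum by $k^*$. We assume that it is finite, that is, no arborescence has weight zero. An edge $(v,u)$ with $w(v,u)>b(v)$ is useless, and we assume that all such edges have been deleted.

**Definition 1.2** *The* power ratio *of an instance is the least $W\ge1$ such that $w(e)\le W\cdot w(e')$ for any two edges $e,e'$ of positive weight with the same tail.*

Thus $W=1$ for unit weights, and more generally when each node has one fixed power level.

### 1.3 Previous work

The fractional problem is a linear program; see Orda and Yassour [16] for fractional lifetime problems, and Park and Sahni [17] for indivisible messages. Elkin et al. [6] showed that deciding whether $k^*\ge1$ is NP-complete. For this reason one looks for guarantees of the form $\lfloor k^*/\rho\rfloor$.

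If (1) may be violated, then $k^*$ arborescences can be found by iterative rounding. Following Lau et al. [11], Bansal et al. [2] achieve outdegrees $b(v)+4$ for unit weights. Nutov [14] achieves weighted outdegrees $6b(v)$ for arbitrary weights.

From the latter result, Nutov and Segal [15] derived the guarantee $\lfloor k^*/36\rfloor$ with no violation; see also [14]. Their derivation has a gap, which we describe in Section 2. Polynomial hardness is known for packing directed *Steiner* trees [4], but for that problem there is no analogue of Edmonds' arborescence theorem.

### 1.4 Our contributions

Our main result gives a constant ratio for bounded $W$ once the lifetime exceeds a constant times $\sqrt n$. It assumes nothing about the number of transmissions that a battery can afford.

**Theorem 1.1** Maximum Lifetime Broadcast *admits deterministic polynomial time algorithms with the following guarantees.*

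1. *Let $\kappa=W+18$. If $k^*\ge300\kappa\sqrt n$, the algorithm finds at least $k^*/(300\kappa)$ arborescences satisfying (1).*
2. *For arbitrary weights and $0<\varepsilon\le1$, the same holds with $\kappa=18/\varepsilon$, if the output may use $(1+\varepsilon)b(v)$ energy at each node $v$. Here $k^*$ refers to the original capacities.*
3. *For arbitrary weights, the algorithm finds at least $k^*-3n$ arborescences satisfying (1).*

Slightly below these thresholds no approximation is possible.

**Theorem 1.2** *For every fixed $\eta>0$, it is NP-hard to distinguish $k^*=0$ from each of the following.*

1. *$k^*\ge n^{1/2-\eta}$, for unit weights. Moreover, the instances with $k^*=0$ keep lifetime $0$ when all capacities are multiplied by any $\beta<2$.*
2. *$k^*\ge n^{1-\eta}$, for arbitrary weights.*
3. *$k^*\ge n^{c}$, in the geometric case with non-uniform capacities and any fixed integer $\phi\ge2$. Here $c>0$ is an absolute constant.*

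**Corollary 1.3** *The guarantee $\lfloor k^*/\rho\rfloor$ can be achieved in polynomial time with $\rho=O(\sqrt n)$ for bounded $W$, and with $\rho=6n$ in general. Unless P = NP, it cannot be achieved with $\rho=n^{1/2-\eta}$ and $\rho=n^{1-\eta}$, respectively.*

**Proof:** Take $\rho=300\kappa\sqrt n$ or $\rho=6n$. If $k^*<\rho$ the empty solution suffices, and otherwise Theorem 1.1 applies. The smaller values of $\rho$ would yield at least one arborescence on the instances of Theorem 1.2 with large $k^*$. $\square$

In particular, the Multiple Topology Broadcast bound in [15, Theorem 1.1] fails unless P = NP. So does the Multiple Topology Mixedcast bound there, since adding zero-weight edges from all nodes to $r$ makes convergecast rounds free. Our results do not contradict the Single Topology and Minimum Battery results of [15], and we do not treat Convergecast.

| Setting | Constant ratio when $k^*$ is at least | NP-hard to find one tree although $k^*$ is at least |
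|---|---|---|
| Bounded $W$ | $C\sqrt n$ | $n^{1/2-\eta}$ |
| Any weights, capacities $(1+\varepsilon)b$, fixed $0<\varepsilon<1$ | $C\sqrt n$ | $n^{1/2-\eta}$ |
| Any weights | $6n$ | $n^{1-\eta}$ |
| Geometric | $6n$ | $n^{c}$ |

Table 1: Summary of the results. The constant $C$ and the ratio depend on $W$ or on $\varepsilon$.

The core of Theorem 1.1 is the following statement about graphs.

**Theorem 1.4** *Let $H$ be a $K$-outconnected multigraph, for an integer $K\ge1$, whose edges are partitioned into* light *and* heavy *ones. Suppose that at most $6$ heavy edges leave each node, and that $N$ nodes are tails of heavy edges. Then in polynomial time one can keep at most one heavy edge leaving each node, so that the kept edges together with three copies of every light edge form a graph that is*
$$\left(\frac K{108}-\frac{338N}{K}\right)\text{-outconnected.}$$

Keeping a random heavy edge at each node fails, since it destroys long paths of heavy edges. Instead we find $O(N/K)$ *hubs* from which light edges supply all other nodes. We then reorganize the connections between hubs into pieces such that every conflict can be charged to the first edge of a piece. Rounding on the hubs loses only a constant factor and an additive term proportional to their number. We have not optimized the constants.

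Section 2 collects known tools. Theorems 1.1 and 1.4 are proved in Section 3, and Theorem 1.2 in Section 4. Section 5 lists open questions.

## 2 Weighted Degree Constrained Network Design

By the following theorem, it suffices to find a highly outconnected multigraph, made of copies of edges of $G$, with weighted outdegrees at most $b(v)$.

**Theorem 2.1 ([5, 8])** *For an integer $k$, a multigraph contains $k$ edge-disjoint arborescences if and only if it is $k$-outconnected. They can be found in polynomial time, as a list with multiplicities, even if the edge multiplicities are given in binary.*

Let $P_k$ be the set of vectors $x\in\mathbb R^E_{\ge0}$ satisfying
$$\begin{array}{rcll}
\sum_{e\text{ enters }X}x(e)&\ge&k&\text{for every cut }X,\\[2pt]
\sum_{e\in\delta_G(v)}w(e)x(e)&\le&b(v)&\text{for every }v\in V.
\end{array}$$
The largest integer $\hat k$ with $P_{\hat k}\neq\emptyset$ is computable in polynomial time, and $\hat k\ge k^*$. The next theorem is the result of [14], applied to $k$ parallel copies of each edge.

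**Theorem 2.2 ([14])** *Let $k$ be an integer with $P_k\ne\emptyset$, and suppose that $w(e)\le b(v)$ for all $v\in V$ and $e\in\delta_G(v)$. Then in time polynomial in the input size and $k$, one can find a $k$-outconnected multigraph $H$, made of copies of edges of $G$, with $w(\delta_H(v))\le6b(v)$ for all $v$.*

The hypothesis $w(e)\le b(v)$ can be lost when the capacities are scaled down, and this is the gap in [15]. Lemma 3.2 there asserts that a $k$-outconnected graph has an $\ell$-outconnected subgraph retaining at most a $6\ell/k$ fraction of every weighted outdegree. To see that this is false, join $r$ to each of $u_1,\dots,u_k$ by $k$ parallel edges, and join each $u_i$ to a node $t$ by one edge, all of weight 1. This graph is $k$-outconnected, but every arborescence retains the entire outdegree of some $u_i$.

We need two more tools. *Splitting off* a pair of edges $(u,v),(v,u')$ means replacing them by $(u,u')$.

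**Theorem 2.3 (Mader [13])** *Let $v$ be a node of a directed multigraph whose indegree equals its outdegree. Suppose that there are $K$ edge-disjoint paths between every ordered pair of nodes other than $v$. Then all edges at $v$ can be split off in pairs so that this property is preserved.*

**Lemma 2.4 (Uncrossing, cf. [10])** *Let $\mathcal F$ be a family of non-empty subsets of a $q$-element set, with a vector $a_S$ for each $S\in\mathcal F$. Suppose that for all intersecting $S,S'\in\mathcal F$, the sets $S\cap S'$ and $S\cup S'$ are in $\mathcal F$ and $a_S+a_{S'}=a_{S\cap S'}+a_{S\cup S'}$. Then these vectors span a space of dimension at most $2q$.*

**Proof:** A maximal laminar subfamily $\mathcal L$ has at most $2q$ members. Say that two sets *cross* if they intersect and neither contains the other. If some $a_S$ lies outside the span of the vectors of $\mathcal L$, choose such an $S$ crossing the fewest members of $\mathcal L$. By maximality it crosses some $S'\in\mathcal L$. Both $S\cap S'$ and $S\cup S'$ cross fewer members, so their vectors are in the span. Then so is $a_S$, a contradiction. $\square$

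## 3 Proof of Theorems 1.1 and 1.4

We first derive Theorem 1.1 from Theorem 1.4.

**Proof of Theorem 1.1:** For part 3, compute a vertex $x$ of $P_{\hat k}$. By submodularity, the tight cuts satisfy the hypothesis of Lemma 2.4, where $a_X$ is the incidence vector of the support edges entering $X$. There are $n$ degree constraints, so the support of $x$ has at most $3n$ edges. Taking $\lfloor x(e)\rfloor$ copies of each edge gives a $(\hat k-3n)$-outconnected multigraph within the capacities.

This also proves parts 1 and 2 when $\hat k\ge6n$. Otherwise we run the following algorithm.

1. Set $K=\lfloor\hat k/\kappa\rfloor$, $b'(v)=b(v)/\kappa$, and $w'(e)=\min\{w(e),b'(v)\}$ for $e\in\delta_G(v)$.
2. Apply Theorem 2.2 to $w'$, $b'$ and $K$, obtaining $H$. Call $e\in\delta_H(v)$ heavy if $w(e)>b'(v)$, and light otherwise.
3. Apply Theorem 1.4 to $H$, and decompose the result by Theorem 2.1.

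Step 2 is valid, because a point of $P_{\hat k}$ divided by $\kappa$ is feasible for the new data, and $w'(e)\le b'(v)$. A heavy edge leaving $v$ has $w'(e)=b'(v)>0$. Hence at most 6 heavy edges leave $v$, and the light edges leaving $v$ weigh at most $6b(v)/\kappa$ in total.

After Step 3, node $v$ pays at most $18b(v)/\kappa$ for light edges, and at most $b(v)$ for one heavy edge. In part 2 the total is at most $(1+\varepsilon)b(v)$. In part 1 there are two cases. If no light edge of positive weight leaves $v$, the total is at most $b(v)$. Otherwise a heavy edge weighs at most $Wb(v)/\kappa$, so the total is at most $(W+18)b(v)/\kappa=b(v)$.

Finally, $\hat k\ge300\kappa\sqrt n$ gives $K\ge299\sqrt n$ and $K\ge\frac{299}{300}\hat k/\kappa$. The number of arborescences is therefore at least
$$\frac K{108}-\frac{338n}K\ \ge\ \frac K{216}\ \ge\ \frac{k^*}{300\kappa}.\qquad\square$$

We turn to Theorem 1.4. We may assume that no edge of $H$ enters $r$. Let $F$ be the set of light edges, and let $U$ be the set of tails of heavy edges. The construction of the hubs rests on the following lemma.

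**Lemma 3.1** *Let $D$ be a loopless $K$-outconnected multigraph with at least two nodes, in which at least as many edges enter the root $r$ as leave it. Then some node $z\ne r$ has $K$ edge-disjoint paths to $r$.*

**Proof:** We use induction on the number of nodes. With two nodes, at least $K$ edges leave $r$, so at least $K$ enter it.

In general, delete edges entering $r$ until its indegree equals its outdegree. Then some node $v\ne r$ has indegree at least its outdegree. Add auxiliary edges from $v$ to $r$ to balance $v$, and add $K$ auxiliary edges to $r$ from every node other than $v$ and $r$. Theorem 2.3 now applies to $v$. Split off $v$, and delete all loops, all auxiliary edges, and all edges formed from auxiliary edges.

Every deleted edge is a loop or enters $r$, so the resulting graph $D'$ is $K$-outconnected. A non-auxiliary edge entering $r$ is lost only if it was paired with an edge leaving $r$. Hence $D'$ satisfies the degree condition at $r$. The paths given by induction in $D'$ lift to edge-disjoint paths in $D$. $\square$

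**Lemma 3.2** *One can find in polynomial time a set $Z\subseteq V\setminus\{r\}$ with $|Z|\le13N/K$, such that $R=Z\cup\{r\}$ has the following properties.*

*(a) $d_F(X)\ge K/3$ for every non-empty $X\subseteq V\setminus R$.*

*(b) For each $u\in U$ there is a path $Q_u$ in $F$ from some node $o(u)\in R$ to $u$, and every edge lies on at most two of these paths.*

**Proof:** Let $h(v)$ be the number of heavy edges entering $v$. Put $m(v)=2h(v)+1$ for $v\in U$, and $m(v)=2h(v)$ otherwise. We extend node functions to sets by summation. Then $m(V)\le13N$.

Call $Z\subseteq V\setminus\{r\}$ *routable* if $F$ contains edge-disjoint paths, $K$ starting at each node of $Z$, with at most $m(v)$ ending at each node $v$. Paths with no edges are allowed. Routability is a maximum flow problem and is inherited by subsets, so we can greedily find an inclusion-maximal routable set $Z$. Clearly $|Z|\le13N/K$. We claim that
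$$2d_F(X)\ \ge\ h(X)+|X\cap U|\qquad\text{for all }X\subseteq V\setminus R. \tag{2}$$

Fix paths witnessing that $Z$ is routable, and let $s(v)$ of them end at $v$. Let $F'$ be obtained from $F$ by reversing their edges. All the paths start in $R$, so
$$d_{F'}(Y)=d_F(Y)-s(Y)\qquad\text{for all }Y\subseteq V\setminus R. \tag{3}$$
In particular, $s(Y)\le d_F(Y)$.

Suppose that $X$ violates (2). In $F'$, contract $V\setminus X$ to a root $r'$, and delete the loops and the edges entering $r'$. For each $v\in X$, add $h(v)+s(v)$ edges from $r'$ to $v$, and $m(v)-s(v)$ edges from $v$ to $r'$. Call the resulting graph $D$. By (3), every non-empty $Y\subseteq X$ satisfies
$$d_D(Y)=d_F(Y)+h(Y)\ge d_H(Y)\ge K.$$
The number of edges leaving $r'$ is $d_F(X)+h(X)$. The number entering it is
$$m(X)-s(X)\ \ge\ 2h(X)+|X\cap U|-d_F(X)\ >\ h(X)+d_F(X).$$

By Lemma 3.1, some $z\in X$ has $K$ edge-disjoint paths to $r'$. Removing their last edges gives $K$ edge-disjoint paths from $z$ in the residual graph $F'$, of which at most $m(v)-s(v)$ end at each $v$. Augmenting the flow along them shows that $Z\cup\{z\}$ is routable. This contradiction proves (2).

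For non-empty $X\subseteq V\setminus R$, (2) gives $3d_F(X)\ge d_F(X)+h(X)\ge K$, which is (a). It also gives $2d_F(X)\ge|X\cap U|$. This is the cut condition for sending one unit of flow from $R$ to each $u\in U$ with edge capacities 2, so (b) follows. $\square$

We call the nodes of $R$ *hubs*. The next lemma will let us treat all but one of the heavy edges at $u$ as if they started at the hub $o(u)$.

**Definition 3.1** *A* star *is a pair $(u,A)$ of a tail $u$ and a set $A$ of heads. It* enters *$X$ if $u\notin X$ and $A\cap X\neq\emptyset$. A family of stars, repetitions allowed, is $k$-outconnected if every cut is entered by at least $k$ of its stars.*

An edge is a star with one head. For a fixed star, the indicator $g(X)$ of entering $X$ is submodular:
$$g(X)+g(Y)\ \ge\ g(X\cap Y)+g(X\cup Y). \tag{4}$$
Indeed, if $u\notin X\cup Y$, this is the inequality for the indicator of meeting $A$. If, say, $u\in X$, it reduces to $g(Y)\ge g(X\cap Y)$, which is immediate. The following proof uses tight sets as in Lovász's proof [12] of Theorem 2.1.

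**Lemma 3.3** *Let $k$ be an integer, let $(u,A)$ with $A\neq\emptyset$ belong to a $k$-outconnected family of stars, and let $o$ be any node. Then there is $a^*\in A$ such that the family stays $k$-outconnected when $(u,A)$ is replaced by the edge $(u,a^*)$ and the edges $(o,a)$, $a\in A\setminus\{o\}$.*

**Proof:** A cut loses at most one entering star. It can lose only if it is entered by $(u,A)$ and contains $o$. Let $\mathcal X$ be the family of such cuts that are entered by exactly $k$ stars. It suffices to find $a^*\in A$ that lies in all members of $\mathcal X$. If $\mathcal X$ is empty, any head will do.

Let $X,Y\in\mathcal X$. Both contain $o$, so $X\cap Y$ and $X\cup Y$ are cuts. Summing (4) over the family shows that each of them is entered by exactly $k$ stars, and that (4) is an equality for every star. For $(u,A)$ the left side is 2, so this star enters $X\cap Y$. Thus $X\cap Y\in\mathcal X$. The intersection of all members of $\mathcal X$ is therefore in $\mathcal X$, and so it meets $A$. $\square$

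The last lemma resolves conflicts between stars on a small node set. Its proof combines a multilinear relaxation, in the spirit of pipage rounding [1], with uncrossing.

**Lemma 3.4** *Let $\mathcal P$ be a $k$-outconnected family of stars on $Z\cup\{r\}$. For each $p\in\mathcal P$ let $B(p)$ be a set of at most $6$ other stars of $\mathcal P$. Let $\Gamma$ be the undirected graph joining each $p$ to the members of $B(p)$, and suppose that each $B(p)\cup\{p\}$ is a clique of $\Gamma$. Then one can find in polynomial time an independent set of $\Gamma$ that is $(k/18-26|Z|)$-outconnected.*

**Proof:** Every subgraph of $\Gamma$ has average degree at most 12, so we can properly color $\Gamma$ with 13 colors. For $y\in[0,1]^{\mathcal P}$ and non-empty $S\subseteq Z$, put
$$z_p(y)=y_p\prod_{p'\in B(p)}(1-y_{p'}),\qquad f_S(y)=\sum_{p\text{ enters }S}z_p(y).$$
Start with $y_p=1/7$ for all $p$. Then $z_p(y)\ge\frac17(\frac67)^6>\frac1{18}$, so $f_S(y)\ge\lambda$ for all $S$, where $\lambda=k/18$. We make $y$ integral one color class at a time, decreasing $\lambda$ by $2|Z|$ each time.

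Let $\mathcal C$ be the current class, and fix the coordinates outside it. The variables in $z_p$ have distinct colors, so $z_p$ is affine in the coordinates of $\mathcal C$. Hence the constraints $f_S\ge\lambda$ define a non-empty polytope in $[0,1]^{\mathcal C}$. They can be separated by minimum cut computations, with one auxiliary node for each star. We can therefore compute a vertex $y^*$.

Let $J\subseteq\mathcal C$ be the set of fractional coordinates of $y^*$. We claim that $|J|\le2|Z|$. Fix all other coordinates, and view $z_p$ and $f_S$ as affine functions on $[0,1]^J$. Each $z_p$ is non-negative on this cube and $y^*$ is an interior point. Thus $z_p(y^*)=0$ implies that $z_p$ vanishes identically.

Let $S,S'$ be intersecting sets whose constraints are tight at $y^*$. Sum (4) with weights $z_p(y^*)$. This shows that $S\cap S'$ and $S\cup S'$ are tight, and that (4) is an equality for every $p$ with $z_p(y^*)>0$. Consequently,
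$$f_S+f_{S'}=f_{S\cap S'}+f_{S\cup S'}\qquad\text{on }[0,1]^J.$$
By Lemma 2.4, the linear parts of the tight constraints span a space of dimension at most $2|Z|$. Since $y^*$ is a vertex, the claim follows.

Now set the coordinates of $y^*$ in $J$ to zero. This decreases $z_p$ by at most 1 for $p\in J$, and decreases no other $z_p$. So all $f_S$ remain at least $\lambda-2|Z|$.

After 13 steps $y$ is integral, and we output $\{p:z_p(y)=1\}$. This family has the required connectivity. It is independent, because $z_p(y)=1$ forces $y_{p'}=0$ for all $p'\in B(p)$. $\square$

**Proof of Theorem 1.4:** Compute $R$, the paths $Q_u$, and the hubs $o(u)$ by Lemma 3.2.

*Moving the tails.* For each $u\in U$, merge the heavy edges leaving $u$ into one star. With the light edges, these stars form a $k$-outconnected family for $k=\lceil K/6\rceil$. Apply Lemma 3.3 to the merged stars one after another, with $o=o(u)$. The head $a^*$ is found by trying all heads.

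We obtain a $k$-outconnected multigraph. Besides $F$, it has for each $u\in U$ one *through edge* $(u,a^*)$ and at most six *shortcuts* $(o(u),a)$. We call these at most seven edges the *representatives* of $u$. A representative with head $a$ stands for a heavy edge $(u,a)$ of $H$.

*Forming the pieces.* By Theorem 2.1, find $k$ edge-disjoint arborescences in this multigraph. Cut each of them at the hubs into *pieces*. A piece consists of one edge leaving a hub, together with all edges of the arborescence that can be reached from it without passing through another hub. Shortcuts leave hubs, so a shortcut can only be the first edge of its piece.

Suppose that a piece contains both a shortcut of $u$ and the through edge $(u,a^*)$. Then $o(u)$ is a proper ancestor of $a^*$. Replace the through edge by a new shortcut $(o(u),a^*)$, which leaves an arborescence, and recompute the pieces. Each such step removes a through edge, so the process ends. Now each $u$ still has at most seven representatives, and no piece contains two of them.

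Regard each piece as a star on $R$. Its tail is the hub where it starts, and its heads are the hubs that its edges enter. These stars form a $k$-outconnected family on $R$. To see this, let $\emptyset\ne S\subseteq Z$, and in each arborescence follow a path from $r$ until it first meets $S$. The part of this path after the preceding hub lies in one piece, and that piece enters $S$.

*Choosing the pieces.* If a piece $p$ starts with a shortcut of $u$, let $B(p)$ consist of the other pieces that contain representatives of $u$. Otherwise let $B(p)=\emptyset$. Then $|B(p)|\le6$. If two pieces contain representatives of the same node, at least one of these representatives is a shortcut, so the pieces are adjacent in $\Gamma$. In particular, each $B(p)\cup\{p\}$ is a clique.

Lemma 3.4 gives a $\lambda$-outconnected family of pieces, where
$$\lambda=\frac K{108}-\frac{338N}K\ \le\ \frac k{18}-26|Z|.$$
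Together the chosen pieces contain at most one representative of each $u$. Keep the heavy edges for which these representatives stand. Let $H^*$ consist of the kept edges and three copies of $F$.

*Checking the cuts.* Let $X$ be a cut. If $X$ contains no hub, then $d_{H^*}(X)\ge3d_F(X)\ge K\ge\lambda$ by Lemma 3.2(a).

Otherwise at least $\lambda$ chosen pieces enter $X\cap R$. Each contains a path from a hub outside $X$ to a hub inside $X$. Place the light edges of these paths in the first copy of $F$. If a path starts with a shortcut $(o(u),a)$, replace the shortcut by $Q_u$ followed by the kept edge $(u,a)$. Each $Q_u$ is used at most once, so by Lemma 3.2(b) these paths fit disjointly into the other two copies of $F$. We obtain at least $\lambda$ edge-disjoint walks in $H^*$ that start outside $X$ and end inside it. Hence $d_{H^*}(X)\ge\lambda$. $\square$

## 4 Proof of Theorem 1.2

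We reduce from SAT. As in the reduction of Even et al. [7], a path chooses one of two lanes for each variable. Here backward edges let such a path, once completed, supply all the lanes.

Let $\psi$ be a CNF formula with variables $x_1,\dots,x_p$ and $L$ occurrences of literals. We may assume that each variable occurs with both signs. Let $k$ and $g$ be positive integers.

A *gadget* has *relay* nodes $a_0,\dots,a_p$ and one node for each clause. For each $i$ and each truth value $\tau$ it has a *lane* $(i,\tau)$. The lane is a sequence of relays $a_{i-1}=c_0,c_1,\dots,c_h=a_i$ and *switches* $s_1,\dots,s_h$, with the following edges for each $j$:

- an edge $(c_{j-1},s_j)$ and a backward edge $(c_j,c_{j-1})$;
- a *forward edge* $(s_j,c_j)$;
- a *clause edge* from $s_j$ to a clause node.

For every clause containing the literal that $x_i=\tau$ makes false, the lane has $g$ switches pointing to that clause. It has no other switches.

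The graph $G$ consists of $k$ gadgets that share only $r=a_0$ and $t=a_p$. It has $n\le4kgL$ nodes. Edges leaving relays have weight 1, and the capacity of a relay is $k$ times its outdegree. Clause nodes have capacity 0. We use two versions.

- **Unit version.** Here $g=k$, all weights are 1, and switches have capacity 1.
- **Weighted version.** Here $g=1$, forward edges have weight $k$, clause edges have weight 1, and switches have capacity $k$.

In both versions, one use of a forward edge empties the battery of its switch.

**Lemma 4.1** *If $\psi$ is satisfiable, then $k^*\ge k$. Otherwise, for every simple path from $r$ to $t$ there is a clause node such that the path contains the forward edges of all switches pointing to it.*

**Proof:** Given a satisfying assignment, build $H$ as follows. Take $k$ copies of each edge leaving a relay. In the lanes that agree with the assignment, take each forward edge once. In the other lanes, take $k/g$ copies of each clause edge. The capacities are respected.

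Let $X$ be a cut. If $t\in X$, the gadgets provide $k$ edge-disjoint paths from $r$ into $X$. If $t\notin X$ and $X$ contains a relay or a switch, then that node is reachable from $t$ along edges of multiplicity $k$, so $d_H(X)\ge k$. Otherwise $X$ consists of clause nodes. Each clause has a true literal, whose $g$ switches send it $k$ edges in total. Thus $H$ is $k$-outconnected.

Now let $\psi$ be unsatisfiable. A simple path from $r$ to $t$ stays in one gadget and avoids the clause nodes, which have no outgoing edges. It passes through $a_0,\dots,a_p$ in order, and uses all forward edges of one lane of each variable. These lanes define an assignment, which falsifies some clause. All switches pointing to that clause in this gadget lie on these lanes. $\square$

If $\psi$ is unsatisfiable, then by Lemma 4.1 every arborescence uses both edges leaving some switch. Hence $k^*=0$. In the unit version this remains true when the capacities are multiplied by $\beta<2$.

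Take $k=(4L)^{\lceil1/\eta\rceil}$. The unit version has $n\le k^{2+\eta}$, so $k\ge n^{1/2-\eta}$. The weighted version has $n\le k^{1+\eta}$, so $k\ge n^{1-\eta}$. This proves parts 1 and 2.

**The geometric case.** We use Planar Monotone 3-SAT, which is NP-complete [3]. There the variables lie on a line, the all-positive clauses lie above it, the all-negative clauses lie below it, and the incidence graph is drawn without crossings. Eliminating variables that occur with only one sign preserves this form.

Take the unit version with $k=L$. Drawing the false lanes above the line and the true lanes below it makes each gadget planar, with $r$ and $t$ on the outer face. So $G$ is planar.

Replace each node other than a switch by a directed cycle of length at least three, attaching its edges to distinct cycle nodes in their planar order. Any node of the cycle of $r$ becomes the root. The resulting graph $G'$ is planar and has maximum degree 3.

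- If $\psi$ is satisfiable, adding $k$ copies of each cycle edge to $H$ gives a $k$-outconnected multigraph $H'$. One edge of $H'$ leaves each switch, and at most $2k$ leave any other node.
- If $\psi$ is unsatisfiable, no subgraph of $G'$ with at most one edge leaving each switch reaches all nodes from the root.

Draw $G'$ orthogonally on a grid of polynomial size [18], and scale the drawing by 3. Let $\pi_v$ be the point of $v$. The *wire* of $v$ consists of $\pi_v$ and the curves of the edges entering $v$, each with its first unit of length removed. Every wire is connected, and distinct wires are at distance at least 1. Only the wires of $v$ and of its out-neighbors come within distance 2 of $\pi_v$.

Let $\sigma=1/(3k)$ and $\xi=\sigma/(10k\phi)$. The *group* of $v$ consists of the following transceivers.

- *Wire nodes* are placed along the wire of $v$ at spacing $\sigma$, including one at $\pi_v$. Each has capacity $4k\sigma^\phi$, which is less than $3/4$.
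- *Senders* are placed at distinct new points within distance $\xi$ of $\pi_v$. Each has capacity $3/2$. A switch has one sender, and any other node has $2k$.

The source is the wire node at the point of the root. The total number of transceivers is polynomial in $k$, with an exponent independent of $\phi$. So $k\ge n^c$ for an absolute constant $c>0$.

Suppose that $\psi$ is satisfiable. Take $k$ edges in each direction between consecutive wire nodes, and $k$ edges from $\pi_v$ to each sender of $v$. A wire node pays at most $3k\sigma^\phi+2k^2\xi^\phi\le4k\sigma^\phi$. For each edge $(u,v)$ of $H'$, let a separate sender of $u$ transmit to the wire node of $v$ at distance 1 from $\pi_u$. It pays at most $(1+\xi)^\phi\le3/2$.

A cut that splits a wire, or that contains a sender but not its wire, is entered by at least $k$ edges. For any other cut $X$, the wires contained in $X$ define a cut of $H'$, and each edge entering that cut yields an edge entering $X$. Hence $k^*\ge k$.

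Conversely, suppose that one round is feasible. A transmission between groups costs at least $(1-2\xi)^\phi>3/4$. So a wire node makes none, and a sender makes at most one. The range of a sender is at most $\sqrt{3/2}$, so every such transmission follows an edge of $G'$. These edges reach all nodes of $G'$, and at most one of them leaves each switch. Therefore $\psi$ is satisfiable. This proves part 3. $\square$

The construction has two further consequences.

- **Integrality gap.** Fix an unsatisfiable formula with at least two literals in each clause, and take the unit version. Assign $k$ to each edge leaving a relay, and $1/2$ to each edge leaving a switch. The three cases in the proof of Lemma 4.1 show that this vector lies in $P_k$. Thus $\hat k=\Omega(\sqrt n)$ while $k^*=0$. Our algorithm is analyzed against $\hat k$, so for this relaxation its threshold is optimal up to a constant factor.
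- **Omnidirectional antennas.** Nutov and Segal [15] ask for a non-trivial approximation when a node pays in each round only for its heaviest outgoing edge. In that model our satisfiable instances still have lifetime at least $k$. The unsatisfiable ones have lifetime at most 1, since by Lemma 4.1 the first round empties all in-neighbors of some clause node. So for Multiple Topology Broadcast with indivisible messages, exact capacities and arbitrary weights, approximation within $n^{1-\eta}$ is NP-hard.

## 5 Conclusions

Assuming P ≠ NP, the approximability of Maximum Lifetime Broadcast depends on the size of the lifetime. For bounded power ratio, the change from no approximation to a constant ratio occurs at $n^{1/2}$, up to factors $n^{\eta}$. For arbitrary weights it occurs at $n$, in the same sense. It remains open to find the best constant ratio above the threshold, the exact dependence on $W$, and the threshold exponent in the geometric case. Our geometric reduction uses non-uniform batteries, and we do not settle the case of identical ones.
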